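# Learning Lot Sizes in the Repeated Mediated Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated mediated newsvendor problem, a mediator posts a unit price, a supplier accepts or declines it, and a retailer decides how much to order. Against the best fixed price, the optimal regret is $\widetilde\Theta(T^{2/3})$. We ask what it costs to compete with the best deterministic mechanism that is incentive compatible, individually rational, and budget balanced. For concave utilities, such a mechanism is a price together with a menu of permitted lot sizes, and the menu can double the gain from trade, but no more. Although menus form an infinite-dimensional class, the minimax regret against all of them is $\Theta(T^{4/5})$, and it is attained in polynomial time. Against minimum order quantities, it is $\Theta(T^{3/4})$. Without concavity, no regret exponent below $1$ is achievable, even for increasing Lipschitz utilities.

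## 1 Introduction

Bolić, Cesari, Colomboni, and Paravalos [2025] introduced the repeated mediated newsvendor problem (RMNP), in which a platform learns the unit price that maximizes the welfare of suppliers and retailers trading a divisible good. They showed that posting a price is incentive compatible, individually rational, and budget balanced, and they determined the regret against the best price up to logarithmic factors. We determine the regret against the best deterministic mechanism with these three properties.

### 1.1 Motivations

For an indivisible item, the two benchmarks coincide, because posted prices are the only such mechanisms [Hagerty and Rogerson, 1987, Colini-Baldeschi et al., 2016]. Divisibility gives the mediator a second instrument. A wholesale platform can impose a minimum order, or sell only by the case, the pallet, and the truckload.

Such restrictions can raise welfare. A retailer stops ordering when their marginal utility falls to the price, whereas further units create surplus until it falls to the supplier's cost. Removing an order size pushes some retailers up, which may help, and others down, which hurts. The right sizes to remove depend on the unknown market, so they must be learned along with the price.

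### 1.2 Formal setting

Let $\mathcal N$ be the set of concave, non-decreasing functions $u\colon[0,1]\to[0,1]$ with $u(0)=0$ and $u(q)<q$ for $q>0$. These functions are $1$-Lipschitz. A *menu* is a closed set $S\subseteq[0,1]$ containing $0$. Define
$$u^*(p,S):=\max_{q\in S}\big(u(q)-pq\big),$$
and let $u^\#(p,S)$ be the largest maximizer.

> **Online learning protocol.** For each time $t=1,2,\dots$:
> 1. A supplier with private unit cost $C_t\in[0,1]$ and a retailer with private utility $U_t$ arrive.
> 2. The mediator posts a price $P_t\in[0,1]$ and a menu $S_t$.
> 3. The mediator observes $\mathbb I\{C_t\le P_t\}$ and the order $Q_t:=U_t^\#(P_t,S_t)$.
> 4. If $C_t\le P_t$, the quantity $Q_t$ is traded for a payment of $P_tQ_t$.

The RMNP is the case $S_t=[0,1]$. The gain from trade is
$$g(p,S,c,u):=\big((p-c)\,u^\#(p,S)+u^*(p,S)\big)\,\mathbb I\{c\le p\}\in[0,1].$$

**Assumption 1.1.** The pairs $(C,U),(C_1,U_1),(C_2,U_2),\dots$ are i.i.d.

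**Assumption 1.2.** $C$ and $U$ are independent.

**Assumption 1.3.** The cdf $F$ of $C$ is $m$-Lipschitz on $\mathbb R$.

**Assumption 1.4.** $U\in\mathcal N$ almost surely.

The first three assumptions are those of Bolić et al. The fourth strengthens their condition that retailers earn nothing at price $1$. It covers every classical newsvendor $u(q)=z\,\mathbb E[\min(q,D)]$ with demand $D\ge 0$ and retail price $z<1$, as well as both families in their experiments.

Let $f(p,S):=\mathbb E[g(p,S,C,U)]$ and $\psi(p):=\mathbb E[(p-C)^+]$. By independence,
$$f(p,S)=\psi(p)\,\mathbb E[U^\#(p,S)]+F(p)\,\mathbb E[U^*(p,S)].\tag{1}$$
The regret against a class $\mathcal M$ of menus is
$$R_T(\mathcal M):=T\sup_{p\in[0,1],\,S\in\mathcal M}f(p,S)-\mathbb E\Big[\sum_{t=1}^Tg(P_t,S_t,C_t,U_t)\Big].$$
We study the minimum-order menus $\mathcal M_2:=\{\{0\}\cup[b,1]:b\in[0,1]\}$ and the class $\mathcal M_3$ of all menus. The subscript will turn out to be the effective dimension of the problem. In both cases, the mediator may post any menu.

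### 1.3 Overview of our results

1. Prices with menus exhaust the deterministic mechanisms with the three properties above (Theorem 2.1). Their largest possible advantage over a price alone is a factor of exactly $2$ (Theorem 2.2).
2. For $d\in\{2,3\}$, Algorithm 1 achieves $R_T(\mathcal M_d)=O(T^{(d+1)/(d+2)})$ (Theorem 3.3).
3. Both rates are optimal up to constants, even if costs are known to be uniform (Theorem 4.2).
4. Without concavity, the regret against all menus is linear. For increasing Lipschitz utilities, it is still $T^{1-o(1)}$ (Theorem 5.1).

### 1.4 Techniques and challenges

**Exponentially many menus.** A grid of mesh $1/K$ supports $2^K$ menus. Under concavity, the retailer decides separately whether to cross each gap between consecutive lot sizes, and the order reveals all these decisions. The mediator therefore only needs to learn a function of three variables: the price and the two endpoints of a gap.

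**Flattening the objective.** The lower bound needs a market in which a three-parameter family of mechanisms is optimal among all mechanisms. We obtain one from an exact identity that holds when costs and retail prices are uniform (Lemma 4.1).

**Hiding a good mechanism.** Changing the probability of one retailer type changes demand at many prices and menus. We perturb a continuum of types so that the effects add up at one price and gap, and nearly cancel elsewhere.

### 1.5 Related work

Identity (1), the downward rounding of prices, and the recovery of surplus by integrating demand come from Bolić et al. [2025]. Estimating surplus with uniformly random prices goes back to Cesa-Bianchi et al. [2021]. Later work on repeated bilateral trade treats global budget balance [Chen et al., 2025], distributions over prices as a benchmark [Lunghi et al., 2026], and the best truthful mechanism for profit [Di Gregorio et al., 2025]. It concerns one indivisible item, where lot sizes do not arise.

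The closest precedent for Theorem 2.1 is Gerstgrasser et al. [2019]; see also Barberà and Jackson [1995]. They show that truthful budget-balanced trade of finitely many units uses one unit price and predetermined bundles, when both traders may have any increasing submodular valuation. Our supplier has a linear cost and hence fewer possible misreports, so a separate proof is needed. They do not study learning.

Choosing a menu is a delegation problem in the sense of Alonso and Matouschek [2008]. Hajiaghayi et al. [2023] study regret in a different model of delegation. For revenue maximization with menus of two-part tariffs, Balcan and Beyhaghi [2023] give bandit bounds whose exponent tends to $1$ with the length of the menu. We know of no earlier regret bounds for lot sizes in mediated trade.

Our algorithm borrows from combinatorial semi-bandits [Kveton et al., 2015] and from the use of small bonuses to avoid logarithmic factors [Audibert and Bubeck, 2009]. Theorem 4.2 follows the flat-instance-plus-bump scheme of Kleinberg and Leighton [2003], with vanishing moments used as in ridgelet analysis [Candès, 1999]. Theorem 5.1 uses the standard device of a hidden parity.

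## 2 Incentive compatible, individually rational, and budget balanced mechanisms

A deterministic *budget balanced* mechanism maps reports $(c,u)\in[0,1]\times\mathcal N$ to a quantity $q(c,u)\in[0,1]$ and a payment $\tau(c,u)$ from the retailer to the supplier. It is *individually rational* if
$$c\,q(c,u)\le\tau(c,u)\le u(q(c,u))\qquad\text{for all }(c,u).$$
It is *incentive compatible* if a truthful report maximizes each party's net utility, whatever the other reports. We call a mechanism with all these properties *admissible*.

**Theorem 2.1.** *Posting a price and a menu is admissible. Conversely, for every admissible mechanism, there are a price $p$ and a menu $S$ such that:*

- *$\tau(c,u)=p\,q(c,u)$ for all $(c,u)$;*
- *$q(c,u)=0$ if $c>p$;*
- *$q(c,u)\in\operatorname{argmax}_{s\in S}(u(s)-ps)$ if $c<p$.*

*Proof sketch (full proof in Appendix A).* If the lowest available unit price varied with the cost, a linear retailer and a suitable two-slope retailer would force two different payments for the same quantity. □

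Costs have no atoms, and the largest maximizer gives the largest gain. Hence $R_T(\mathcal M_3)$ is the regret against the best admissible mechanism.

**Theorem 2.2.** *Under Assumptions 1.2–1.4,*
$$\sup_{p,S}f(p,S)\le2\sup_pf(p,[0,1]).$$
*No constant smaller than $2$ works for all $m$, even for minimum-order menus.*

*Proof sketch (full proof in Appendix A).* Identity (1) gives a differential inequality for the retailer's surplus, which we integrate from the mean cost of the accepting suppliers. □

In particular, a mediator who only posts prices suffers linear regret against either of our benchmarks.

## 3 A no-regret algorithm for prices and lot sizes

An *edge* of a finite menu is a pair $e=(a,b)$ of consecutive elements. Define
$$\ell_e:=b-a,\qquad v_e(u):=\frac{u(b)-u(a)}{b-a},$$
$$\alpha_e(p):=\mathbb P[v_e(U)\ge p],\qquad\varphi_e(p):=\mathbb E[(v_e(U)-p)^+].$$
Fix an integer $K\ge2$. Let $\lfloor\cdot\rfloor$ round numbers, and sets elementwise, down to the grid $G:=\{0,1/K,\dots,1\}$.

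The algorithm has *ordinary* and *probing* rounds. It keeps the following streams of samples, for $p\in G$ and edges $e=(a,b)$ with endpoints in $G$.

| Estimated object | Sample | Recorded in |
|---|---|---|
| $F(p)$ | $\mathbb I\{C_t\le P_t\}$ | ordinary rounds with $P_t=p$ |
| $\alpha_e(p)$ | $\mathbb I\{Q_t\ge b\}$ | ordinary rounds with $P_t=p$ and $e$ an edge of $S_t$ |
| the function $\psi$ | $x\mapsto\mathbb I\{C_t\le P_t\le x\}$ | probing rounds |
| the function $\varphi_e$ | $x\mapsto\mathbb I\{x\le P_t,\ Q_t\ge b\}$ | probing rounds with $e$ an edge of $S_t$ |

The *index* of a stream with $n$ samples, denoted by a bar, is $1$ if $n=0$ and otherwise
$$\min\big\{1,\ \text{sample mean}+K^{1/2}n^{-3/4}\big\}.$$

> **Algorithm 1.** Input: $d\in\{2,3\}$ and $K\ge2$. For each time $t=1,2,\dots$:
> 1. Select $p_t\in G$ and $S_t\in\{\lfloor S\rfloor:S\in\mathcal M_d\}$ maximizing
> $$\bar f_t(p,S):=\sum_{e\text{ edge of }S}\ell_e\big(\bar\psi(p)\bar\alpha_e(p)+\bar F(p)\bar\varphi_e(p)\big).$$
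> 2. With probability $1/K$, probe by drawing $P_t$ uniformly from $[0,1]$. Otherwise, set $P_t:=p_t$.
> 3. Post $(P_t,S_t)$ and update the streams.

Step 1 solves one longest-path problem in an acyclic graph for each grid price, and takes $O(K^3)$ operations. The analysis rests on two lemmas, both under Assumptions 1.2–1.4.

**Lemma 3.1.** *If $e=(a,b)$ is an edge of a finite menu $S$ and $u\in\mathcal N$, then $u^\#(p,S)\ge b$ if and only if $v_e(u)\ge p$. Moreover,*
$$f(p,S)=\sum_{e\text{ edge of }S}\ell_e\big(\psi(p)\alpha_e(p)+F(p)\varphi_e(p)\big).$$

**Lemma 3.2.** *For every price $p$ and menu $S$, we have $f(p,S)\le f(\lfloor p\rfloor,\lfloor S\rfloor)+(m+3)/K$.*

**Theorem 3.3.** *Under Assumptions 1.1–1.4, Algorithm 1 satisfies*
$$R_T(\mathcal M_d)\le(m+40)\frac TK+48K^{d+1}.$$
*For $T\ge2$ and $K=\lceil T^{1/(d+2)}\rceil$, this gives $R_T(\mathcal M_2)=O(T^{3/4})$ and $R_T(\mathcal M_3)=O(T^{4/5})$.*

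*Proof sketch (full proofs in Appendix B).* Rounding, probing, and underestimating the best mechanism each cost $O(1/K)$ per round. There are $O(K^d)$ ordinary streams, whose overestimation beyond $2/K$ costs $O(K)$ each in total. There are $O(K^{d-1})$ probing streams, costing $O(K^2)$ each. □

## 4 Optimality of Algorithm 1

The following identity does not require concavity. It underlies all our lower bounds.

**Lemma 4.1.** *Let $C$ and $Z$ be independent and uniform on $[0,1]$, and let $h\colon[0,1]\to[0,1]$ be continuous. For every price $p$ and menu $S$,*
$$\mathbb E[g(p,S,C,Zh)]=\frac p2\,h^*(p,S).$$

Thus, when all slopes of $h$ exceed $p$, all menus containing $1$ are equally good, although they induce different orders.

**Theorem 4.2.** *Let $d\in\{2,3\}$. For every algorithm and horizon $T$, there is an instance satisfying Assumptions 1.1–1.4, with uniform costs, on which*
$$R_T(\mathcal M_d)=\Omega\big(T^{(d+1)/(d+2)}\big).$$
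*For $d=3$, the bound already holds against menus with three nonzero lot sizes.*

*Proof sketch (full proofs in Appendix C).* For utilities with $d$ linear pieces, a price and an edge determine a vector in $\mathbb R^d$. We raise demand by $\Theta(\varepsilon)$ near one of $\Theta(\varepsilon^{-d})$ such vectors. Any menu, even an infinite one, yields $O(\varepsilon^2)$ information per round, summed over all alternatives. Locating the improvement therefore takes $\Omega(\varepsilon^{-d-2})$ rounds. □

## 5 Necessity of concavity

Other regularity conditions on utilities do not keep the exponent at $4/5$.

**Theorem 5.1.** *Keep Assumptions 1.1–1.3, and replace Assumption 1.4 by the condition that $U$ is continuous and $0\le U(q)<q$ for $q>0$. Even with uniform costs, the worst-case regret of every algorithm satisfies:*

1. *$R_T(\mathcal M_3)=\Omega(T)$;*
2. *$R_T(\mathcal M_3)\ge T\exp(-O(\sqrt{\log T}))$ if utilities are also required to be increasing and $1$-Lipschitz.*

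*Proof sketch (full proof in Appendix D).* We add random bumps to a linear utility and correlate the retail price with the parity of a hidden set of bumps. Offering exactly those sizes is beneficial. However, an order depends on only a few bumps, so the set cannot be found. □

These instances satisfy all four assumptions of Bolić et al., so their best price can be learned with regret $\widetilde O(T^{2/3})$.

## 6 Conclusions, limitations, and future directions

The regret exponent is $2/3$ for a price, $3/4$ for a price and a minimum order, and $4/5$ for the best admissible mechanism. Beyond three lot sizes, further sizes do not raise it.

Our benchmark covers lotteries over admissible mechanisms, but not mechanisms that are truthful only in expectation. We assumed that retailers break ties upward, and we did not optimize the dependence on $m$. The exact rate in the second part of Theorem 5.1 remains open.

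## A Missing details for Section 2

*Proof of Theorem 2.1.* Under a posted pair $(p,S)$, the supplier's report only determines whether trade occurs, and the retailer's report only selects a point of $S$. Truthful reports make both choices optimally and give non-negative utility.

Conversely, fix an admissible mechanism. We use two standard consequences of incentive compatibility.

The supplier's utility is a maximum of affine functions of $c$, with subgradient $-q(c,u)$. Individual rationality forces $q(1,u)=\tau(1,u)=0$. Thus $q(\cdot,u)$ is non-increasing and
$$\tau(0,u)=\int_0^1q(s,u)\,\mathrm ds.\tag{2}$$
For a fixed cost, retailers who receive the same quantity make the same payment. Adding the incentive constraints of two retailers $u,w$ also gives
$$(u-w)\big(q(c,u)\big)\ge(u-w)\big(q(c,w)\big).\tag{3}$$

If the mechanism never trades, take $S=\{0\}$. Otherwise, let $p$ be the supremum of the costs at which some retailer trades. Any trade at cost $c$ has unit price $\tau/q\in[c,1)$. This unit price is also at most $p$: otherwise, a supplier with cost strictly between $p$ and $\tau/q$ would profit by reporting $c$. This settles the case $p=0$, so assume $p>0$.

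For $c<p$, let $\lambda(c)$ be the infimum of the unit prices of trades at cost $c$. A linear retailer $w_v(x):=vx$, with $v<1$, trades at cost $c$ if $v>\lambda(c)$ and does not if $v<\lambda(c)$. Since $q(\cdot,w_v)$ is non-increasing, $\lambda$ is non-decreasing.

Suppose that $\lambda$ is not constant. Then it has a continuity point $c'\in(0,p)$ with $\lambda':=\lambda(c')>\lambda(0)$. Fix $v_0\in(\lambda(0),\lambda')$ and $v_+\in(\lambda',1)$, and let $q_0:=q(0,w_{v_0})>0$. Choose $v_0<v_-<v<\lambda'$, with $v_-$ so close to $\lambda'$ that
$$\mu:=v_-+(v_+-v_-)q_0>\lambda'.$$
By (3), $q_1:=q(0,w_v)\ge q_0$. Define
$$u(x):=v_-x+(v_+-v_-)\min(x,q_1).$$
Then $u\in\mathcal N$ and $u(x)\ge\mu x$ for all $x\in[0,1]$.

The function $u-w_v$ strictly increases up to $q_1$ and strictly decreases afterwards. By (3), $q(0,u)=q_1$, so $\tau(0,u)=\tau(0,w_v)$. At every cost $s$, both retailers receive at most $q_1$, so (3) gives $q(s,u)\ge q(s,w_v)$. By (2), equality holds for almost every $s$.

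However, $v<\lambda(s)<\mu$ for all $s$ near $c'$. At these costs $w_v$ does not trade, while $u$ must, because some report gives it positive utility. This is a contradiction.

Hence $\lambda$ is constant. Since $c\le\lambda(c)\le p$ for all $c<p$, it equals $p$, and every trade has unit price $p$. Every supplier with $c<p$ wants the largest quantity available at this price, so $q(c,u)=q(0,u)$. Let $S$ be the closure of $\{0\}\cup\{q(0,u):u\in\mathcal N\}$. The retailer's constraints and the continuity of $u$ show that $q(0,u)$ is optimal in $S$. □

*Proof of Theorem 2.2.* Let $M:=\sup_sf(s,[0,1])$ and $V(s):=\mathbb E[U^*(s,[0,1])]$. The function $V$ is convex and Lipschitz, has subgradient $-\mathbb E[U^\#(s,[0,1])]$, and satisfies $V(1)=0$. Since $\psi'=F$, identity (1) gives $\psi'V-\psi V'\le M$ almost everywhere.

Fix $(p,S)$. We may assume $F(p)>0$. Let $\bar c:=\mathbb E[C\mid C\le p]$ and $Q:=U^\#(p,S)$. By independence,
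$$f(p,S)=F(p)\,\mathbb E[U(Q)-\bar cQ]\le F(p)V(\bar c).$$
As $C$ has no atoms, $y:=\psi(\bar c)>0$. For $s\ge\bar c$, we have both $\psi(s)\ge y$ and
$$\psi(s)\ge\mathbb E[(s-C)\mathbb I\{C\le p\}]=F(p)(s-\bar c).$$
Integrating $-(V/\psi)'\le M/\psi^2$ over $[\bar c,1]$ yields
$$\frac{V(\bar c)}y\le M\int_0^\infty\frac{\mathrm dx}{\max\{y,F(p)x\}^2}=\frac{2M}{yF(p)}.$$
Therefore $f(p,S)\le2M$.

For tightness, fix $\varepsilon\in(0,1/2)$ and give every retailer the utility $u(q)=q/2+\min(q,2\varepsilon)/4$. Let $C$ be uniform on $[0,\varepsilon^2]$ with probability $\varepsilon$, and uniform on $[1/2,1/2+\varepsilon^2]$ otherwise.

With the menu $[0,1]$, a price at most $1/2$ gains at most $\varepsilon u(1)$. A higher price induces an order of at most $2\varepsilon$ and gains at most $2\varepsilon(3/4-\mathbb E[C])$. Both bounds are at most $\varepsilon/2+\varepsilon^2$.

With the menu $\{0,1\}\in\mathcal M_2$ and price $1/2+\varepsilon^2$, one unit is always traded. The gain is $u(1)-\mathbb E[C]=\varepsilon-\varepsilon^2/2$. The ratio tends to $2$ as $\varepsilon\to0$. □

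## B Missing details for Section 3

*Proof of Lemma 3.1.* By concavity, the slopes $v_e(u)$ are non-increasing from left to right. The largest optimal order therefore crosses exactly the edges with $v_e(u)\ge p$. Thus
$$u^\#(p,S)=\sum_e\ell_e\mathbb I\{v_e(u)\ge p\},\qquad u^*(p,S)=\sum_e\ell_e(v_e(u)-p)^+.$$
Substitute these expressions in (1). □

*Proof of Lemma 3.2.* Fix $u\in\mathcal N$, and let $q:=u^\#(p,S)$ and $b:=\lfloor q\rfloor$. Since $u$ is $1$-Lipschitz, ordering $b$ shows that $u^*(\lfloor p\rfloor,\lfloor S\rfloor)\ge u^*(p,S)-1/K$.

We claim that $u^\#(\lfloor p\rfloor,\lfloor S\rfloor)\ge b$. If $b>0$, let $a$ be its predecessor in $\lfloor S\rfloor$, and choose $s\in S$ with $\lfloor s\rfloor=a$. Then $a\le s<b\le q$. Concavity and the optimality of $q$ give
$$\frac{u(b)-u(a)}{b-a}\ge\frac{u(q)-u(s)}{q-s}\ge p\ge\lfloor p\rfloor,$$
and Lemma 3.1 proves the claim.

The four factors in (1) lie in $[0,1]$. Rounding reduces $F$ by at most $m/K$, and each of the others by at most $1/K$. □

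We use two classical inequalities.

- If $\Sigma_n$ are the partial sums of independent centered variables, each ranging in an interval of length $1$, then $\mathbb P[\max_{n\le N}\Sigma_n\ge x]\le e^{-2x^2/N}$ for $x>0$ [Hoeffding, 1963].
- The uniform distance between a cdf and the empirical cdf of $n$ i.i.d. samples exceeds $x>0$ with probability at most $2e^{-2nx^2}$ [Massart, 1990].

Whether a stream is sampled at time $t$ is decided before the traders and the probing price are drawn. Its samples are therefore i.i.d., and we extend them to an infinite sequence with independent copies. By Lemma 3.1, their mean is the object listed in the table of Section 3. Every sample is the indicator of a half-line restricted to $[0,1]$, if bits are viewed as constant functions. Both inequalities therefore apply.

**Lemma B.1.** *Let $H$ be the mean of a stream and $\bar H_n$ its index after $n$ samples. Define its excess by $X_n:=\sup_p(\bar H_n(p)-H(p)-2/K)^+$. For every fixed $p$,*
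$$\mathbb E\Big[\sup_{n\ge0}\big(H(p)-\bar H_n(p)\big)^+\Big]\le\frac7K,\qquad\text{and}\qquad\sum_{n\ge0}\mathbb E[X_n]\le6K.$$

*Proof.* Let $\hat H_n$ be the sample mean, and fix $x>0$. If $H(p)-\bar H_n(p)>x$ for some $2^r\le n<2^{r+1}$, then
$$n\big(H(p)-\hat H_n(p)\big)>K^{1/2}2^{r/4}+2^rx.$$
By Hoeffding's inequality, this has probability at most $\exp(-y_r-2^rx^2)$, where $y_r:=K2^{-r/2}$. Integrating over $x$ and summing over $r\ge0$ bounds the first expectation by
$$\frac1K\sum_ry_re^{-y_r}\le\frac1K\sum_r\min\{y_r,1/y_r\}\le\frac{2}{K(1-2^{-1/2})}\le\frac7K.$$

For the second bound, $X_0\le1$, and for $n\ge1$,
$$X_n\le\big(K^{1/2}n^{-3/4}-1/K\big)^++\big(\|\hat H_n-H\|_\infty-1/K\big)^+.$$
The first terms vanish for $n\ge K^2$ and sum to at most $4K$. By Massart's inequality, the expectations of the second terms sum to at most
$$\int_{1/K}^\infty\sum_{n\ge1}2e^{-2nx^2}\,\mathrm dx\le\int_{1/K}^\infty x^{-2}\,\mathrm dx=K.\qquad\square$$

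*Proof of Theorem 3.3.* Let $(p^\circ,S^\circ)$ maximize $f$ among the pairs available in Step 1. By Lemma 3.2, and because probing loses at most $1/K$ per round in expectation,
$$R_T(\mathcal M_d)\le(m+4)\frac TK+\sum_{t=1}^T\mathbb E\big[f(p^\circ,S^\circ)-f(p_t,S_t)\big].$$
For numbers in $[0,1]$, we have $xy-x'y'\le(x-x')^++(y-y')^+$. The edge lengths of a menu sum to at most $1$. Lemmas 3.1 and B.1 thus give
$$\mathbb E\big[f(p^\circ,S^\circ)-\bar f_t(p^\circ,S^\circ)\big]\le28/K.$$
Call a stream *active* at time $t$ if it appears in $\bar f_t(p_t,S_t)$. By the choice of $(p_t,S_t)$,
$$\bar f_t(p^\circ,S^\circ)-f(p_t,S_t)\le\bar f_t(p_t,S_t)-f(p_t,S_t)\le\frac8K+\sum_{\sigma\text{ active}}X^\sigma_{n_\sigma(t)},$$
where $n_\sigma(t)$ counts the samples of stream $\sigma$ before time $t$.

Given the past, an active stream is sampled with probability $\rho_\sigma$, which equals $1/K$ for probing streams and is at least $1/2$ for ordinary ones. Each sample increases its count by one. Hence
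$$\mathbb E\sum_t\mathbb I\{\sigma\text{ active at }t\}X^\sigma_{n_\sigma(t)}\le\frac1{\rho_\sigma}\mathbb E\sum_t\mathbb I\{\sigma\text{ sampled at }t\}X^\sigma_{n_\sigma(t)}\le\frac{6K}{\rho_\sigma}.$$

Let $E$ be the number of edges that can occur. For $d=3$, $E=K(K+1)/2$. For $d=2$, each edge starts at $0$ or has length $1/K$, so $E=2K-1$. In both cases $E+1\le2K^{d-1}$.

There are $E+1$ probing streams and $(K+1)(E+1)$ ordinary ones. Together they contribute at most $6K(3K+2)(E+1)\le48K^{d+1}$. Adding the bounds proves the theorem. □

## C Missing details for Section 4

*Proof of Lemma 4.1.* Let $V(z):=\max_{q\in S}(zh(q)-pq)$, and let $Q_z$ be the largest maximizer. The function $V$ is convex and Lipschitz, with $V'(z)=h(Q_z)$ almost everywhere. Given $Z=z$, the expected gain is
$$p\Big(zh(Q_z)-\frac p2Q_z\Big)=\frac p2\big(zh(Q_z)+V(z)\big).$$
This equals $\frac p2(zV(z))'$ almost everywhere. Integrate over $z\in[0,1]$. □

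*Proof of Theorem 4.2.* Costs are uniform and independent of utilities throughout. All constants are absolute.

**Step 1. A flat instance.** Let $J_k:=[(k-1)/d,k/d]$ for $k=1,\dots,d$. For $\eta\in\mathbb R^d$, let $h_\eta$ be the continuous function with $h_\eta(0)=0$ and slope $\eta_k$ on $J_k$. Draw $\eta$ from the following mixture.

- With probability $4/9$, the retailer is *curved*. The coordinates of $\eta$ are independent, and each has a smooth symmetric density supported within $0.02$ of its mean. The means are $(0.98,0.82)$ if $d=2$, and $(0.98,0.9,0.82)$ if $d=3$.
- Otherwise, $\eta=(v,\dots,v)$. The remaining mass $5/9$ is distributed over $v\in[0.3,0.45]$ with density $0.18v^{-3}$.

In instance $0$, set $U:=h_\eta/L$, where $1/L$ is uniform on $(0,1)$ and independent of $\eta$. Then $U\in\mathcal N$, and $L$ has density $s^{-2}$ on $(1,\infty)$. We write $f_i$ for the expected gain in instance $i$.

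For $p\le0.8$,
$$\mathbb E[h_\eta^*(p,S)]\le\Gamma(p):=\frac49(0.9-p)+\int_{0.3}^{0.45}(v-p)^+\,0.18v^{-3}\,\mathrm dv,$$
with equality if $1\in S$. On $[0.3,0.45]$, $\Gamma(p)=0.09/p$, because the second derivatives agree, as do the values and first derivatives at $0.45$. Outside this interval, $\Gamma$ follows tangents of that convex function, so $p\Gamma(p)\le0.09$.

For $p>0.8$, we have $p\,\mathbb E[h_\eta^*(p,S)]\le\frac49p(1-p)<0.09$. Lemma 4.1 now gives
$$f_0(p,S)\le0.045,\quad\text{with equality if }p\in[0.3,0.45]\text{ and }1\in S.\tag{4}$$

**Step 2. Reducing menus.** In all our instances, net utility is affine on each $J_k$. Keeping only the minimum and maximum of each nonempty set $S\cap J_k$ therefore changes no order. We may thus assume that every menu has at most six points.

At price $0$, both gain and feedback are the same in all instances. For $p>0$ and an edge $e=(a,b)$, define
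$$x(p,e):=\frac1{p\ell_e}\big(|J_k\cap[a,b]|\big)_{k=1}^d,$$
where $|\cdot|$ denotes length. Then $\|x(p,e)\|_1=1/p$, and the retailer crosses $e$ exactly when $L\le\langle x(p,e),\eta\rangle$.

**Step 3. Perturbations.** Let $x^\circ:=(5/3,1)$ if $d=2$, and $x^\circ:=(2/3,4/3,2/3)$ if $d=3$. Let $\mathcal X:=\{x:\|x-x^\circ\|_\infty\le0.1\}$. Each $x\in\mathcal X$ has all coordinates at least $1/2$ and satisfies $2.3\le\|x\|_1\le3$.

For $\varepsilon\le0.05$, let $x^1,\dots,x^N$ be the points of $\varepsilon\mathbb Z^d$ within sup-distance $0.05$ of $x^\circ$. Thus $N=\Theta(\varepsilon^{-d})$.

Fix a smooth function $B$ supported in $(-1,1)$ such that $\beta:=B'''$ satisfies $\beta(0)>0$ and $|\beta'|\le1/32$. Instance $i$ differs from instance $0$ only for curved retailers, for whom
$$\mathbb P_i[L\le s\mid\eta]=1-\frac1s+\varepsilon\,\beta\Big(\frac{s-\langle x^i,\eta\rangle}\varepsilon\Big),\qquad s\ge1.$$
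The perturbation is supported in $(1,4)$, where the original density is at least $1/16$. This is therefore a valid distribution, and its likelihood ratio to instance $0$ lies in $[1/2,3/2]$.

The probability of crossing an edge with vector $x$ changes by
$$\delta_i(x):=\frac49\,\varepsilon\,\Psi\Big(\frac{x-x^i}\varepsilon\Big),\qquad\Psi(y):=\mathbb E\big[\beta(\langle y,\eta\rangle)\mid\text{curved}\big].$$
For $y\ne0$, choose $k$ with $|y_k|=\|y\|_\infty$, and let $\rho_k$ be the density of $\eta_k$. Conditioning on the other coordinates and integrating by parts three times gives
$$|\Psi(y)|\le\|B\|_1\|\rho_k'''\|_\infty|y_k|^{-4}.$$
As $\Psi$ is bounded, $|\Psi(y)|=O((1+\|y\|_\infty)^{-4})$. Since $d<4$, this is uniformly summable over translates of $\mathbb Z^d$. Hence there are constants $c_0,A>0$ such that
$$\delta_i(x^i)=c_0\varepsilon,\qquad\sum_i|\delta_i(x)|\le A\varepsilon\ \text{ for all }x,\qquad|\delta_i(x)|\le A\varepsilon^5\ \text{ for }x\notin\mathcal X.\tag{5}$$

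**Step 4. Rewards.** Condition on $\eta$, and put $y:=\langle x(p,e),\eta\rangle$. By Lemma 3.1, edge $e$ contributes $\ell_e$ times
$$\frac{p^2}2\,\mathbb P[L\le y\mid\eta]+p^2y\int_0^y\mathbb P[L\le s\mid\eta]\,s^{-2}\,\mathrm ds.$$
The perturbation changes the second term by at most $\varepsilon^2$, because $py\le1$, $|\beta|\le1/32$, and the cdf changes only on an interval of length $2\varepsilon$ in $(1,4)$. Therefore
$$\Big|f_i(p,S)-f_0(p,S)-\frac{p^2}2\sum_e\ell_e\,\delta_i(x(p,e))\Big|\le\varepsilon^2.\tag{6}$$

For $x=x^i$, take the price $p=1/\|x\|_1\in[0.3,0.45]$ and the following menu.

- If $d=2$, take $\{0\}\cup[b,1]$ with $b=(1+x_2/x_1)/2$. It reduces to $\{0,b,1\}$.
- If $d=3$, take $\{0,a,b,1\}$ with $a=(1-x_1/x_2)/3$ and $b=(2+x_3/x_2)/3$.

One edge has vector $x^i$ and length at least $1/3$. The vectors of the others have a zero coordinate, so they lie outside $\mathcal X$. By (4)–(6), for some $c_1>0$,
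$$\sup_{p,\,S\in\mathcal M_d}f_i(p,S)\ge0.045+c_1\varepsilon-O(\varepsilon^2).\tag{7}$$

For an arbitrary action, let $W_i(p,S):=(A\varepsilon)^{-1}\sum_e\ell_e|\delta_i(x(p,e))|$, with $W_i(0,S):=0$. Again by (4)–(6),
$$\sum_iW_i(p,S)\le1,\qquad f_i(p,S)\le0.045+A\varepsilon W_i(p,S)+\varepsilon^2.\tag{8}$$

**Step 5. Information.** Fix $(p,S)$ with $p>0$, and let $\pi_i$ be the law of the order in instance $i$. We claim that
$$\sum_i\mathrm{KL}(\pi_0\|\pi_i)\le\sum_{s\in S}\sum_i\frac{(\pi_i(s)-\pi_0(s))^2}{\pi_i(s)}=O(\varepsilon^2),\tag{9}$$
where points of probability zero are omitted. The first inequality is the usual chi-squared bound. By Lemma 3.1, $|\pi_i(s)-\pi_0(s)|$ is at most the sum of $|\delta_i(x(p,e))|$ over the at most two edges with endpoint $s$. There are two cases for each of the at most six points $s$.

*Case 1: no edge with endpoint $s$ has its vector in $\mathcal X$.* The likelihood-ratio bound gives $|\pi_i(s)-\pi_0(s)|\le\pi_i(s)$. By (5), the inner sum in (9) is at most $2NA\varepsilon^5=O(\varepsilon^2)$.

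*Case 2: $s$ is an endpoint of an edge $(a,b)$ with vector $x\in\mathcal X$.* All coordinates of $x$ are positive, so $a\in J_1$ and $b\in J_d$. A curved retailer thus orders
$$a\ \text{ if }\ \langle x,\eta\rangle<L\le\eta_1\|x\|_1,\qquad\quad b\ \text{ if }\ \eta_d\|x\|_1<L\le\langle x,\eta\rangle.$$
Both intervals lie in $(1,4)$ and have length at least $(\eta_1-\eta_d)/2\ge0.06$. Hence $\pi_i(s)\ge\frac49\cdot\frac{0.06}{32}=\frac1{1200}$. By (5), the inner sum is at most $1200(2A\varepsilon)^2$. This proves (9).

**Putting everything together.** Let $\mathbb P_i$ now denote the law of the whole interaction in instance $i$. The supplier's bit is independent of the order and has the same law in all instances. The chain rule and (9) give $\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=O(T\varepsilon^2)$.

Let $\bar W_i:=T^{-1}\sum_tW_i(P_t,S_t)\in[0,1]$. By (8) and the inequalities of Pinsker and Jensen,
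$$\frac1N\sum_i\mathbb E_i[\bar W_i]\le\frac1N+O\Big(\sqrt{T\varepsilon^2/N}\Big)=O\Big(\varepsilon^d+\sqrt{T\varepsilon^{d+2}}\Big).$$
Set $\varepsilon:=\gamma T^{-1/(d+2)}$ with $\gamma\le0.05$. By (7) and (8), the regret averaged over the $N$ instances is at least $T\varepsilon(c_1-O(\gamma))$. A sufficiently small constant $\gamma$ proves the theorem. □

## D Missing details for Section 5

*Proof of Theorem 5.1.* Let $T\ge2$. Fix $\theta\in(0,1/40]$ and positive integers $j\le k$ with $\binom kj\ge T^2$. Divide $[1/4,1/2]$ into $k$ equal cells. Let $\Lambda_r$ be the symmetric tent of height $\theta$ supported on cell $r$, and let $s_r$ be the center of that cell. For $\omega\in\{0,1\}^k$, define
$$h_\omega(q):=0.9q+\sum_{r=1}^k\omega_r\Lambda_r(q)\le q.$$

In the null instance, $U=Zh_\omega$, where $C,Z\in(0,1)$ and $\omega$ are independent and uniform. Since $h_\omega^*(p,S)\le\max\{(1-p)/2,\,0.9-p\}$, Lemma 4.1 gives $f_0(p,S)\le f^\star:=0.45^2/2$. Equality holds if $p=0.45$ and $1\in S$.

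Let $I:=(1/2,(1+\theta)/2)$. For each set $J$ of $j$ cells, instance $J$ has density
$$1+\chi_J(\omega)\,\mathbb I\{Z\in I\},\qquad\chi_J(\omega):=(-1)^{\sum_{r\in J}\omega_r},$$
with respect to the null instance. The cost remains uniform and independent of the utility.

**The hidden menu is better.** Post the price $0.45$ and the menu $S_J:=\{0,1\}\cup\{s_r:r\in J\}$. For $Z=z\in I$, we have $0<0.9z-0.45<z\theta$. The retailer therefore orders the largest $s_r$ with $r\in J$ and $\omega_r=1$, and orders $1$ if there is none.

Let $r_0$ be the leftmost cell of $J$. Flipping $\omega_{r_0}$ reverses $\chi_J$, and it affects the gain only if all other bits in $J$ are zero. Hence
$$\mathbb E_0\big[\chi_J(\omega)\,g(0.45,S_J,C,U)\mid Z=z\big]=2^{-j}\cdot0.45\,\big((0.9z-0.225)(1-s_{r_0})-z\theta\big)\ge\frac{2^{-j}}{30}.$$
Integrating over $I$ gives
$$f_J(0.45,S_J)\ge f^\star+2^{-j}\theta/60.\tag{10}$$

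**An order depends on few bits.** Given any $(p,S)$ and $Z$, the order can be computed as follows. Start with $\hat\omega=(1,\dots,1)$, and find the largest maximizer $q$ of $Zh_{\hat\omega}(q)-pq$ over $S$. If $q$ is interior to a cell whose bit is unread, read that bit. If it is zero, update $\hat\omega$ and repeat. In all other cases, stop.

At termination, $h_{\hat\omega}\ge h_\omega$, with equality at $q$. Thus $q$ is the true order. The feedback and the gain are determined by the *record* of the round, which consists of the action, $C$, $Z$, and the bits read.

In the null instance, each bit read ends the procedure with probability $1/2$. The expected number of $j$-element sets among the cells read is therefore at most $\sum_{n\ge1}2^{-n}\binom nj=2$.

Let $\mathcal E_J$ be the event that, in some round, all bits of $J$ are read. For any fixed algorithm, averaging shows that some $J$ satisfies
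$$\mathbb P_0[\mathcal E_J]\le2T\Big/\binom kj\le\frac2T.$$

If a bit of $J$ is unread, $\chi_J$ has conditional mean zero given the record under the null instance. The likelihood ratio of that record is then $1$. Consequently, the laws of the sequence of records under instances $0$ and $J$ agree outside $\mathcal E_J$, and $\mathbb P_J[\mathcal E_J]=\mathbb P_0[\mathcal E_J]$.

Gains lie in $[0,1]$, so the algorithm's expected total gain in instance $J$ is at most $Tf^\star+2$. By (10),
$$R_T(\mathcal M_3)\ge T\,2^{-j}\theta/60-2.$$

**Choice of parameters.** For the first claim, take $j=1$, $k=T^2$, and $\theta=1/40$. The regret is at least $T/4800-2$.

For the second, take $j=\lceil\sqrt{\log_2T}\rceil$, $k=j4^j$, and $\theta=1/(80k)$. Then $\binom kj\ge(k/j)^j\ge T^2$. All slopes of $h_\omega$ lie in $[0.8,1]$, so the utilities are increasing and $1$-Lipschitz. The regret is at least
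$$\frac{T}{4800\,j\,8^j}-2,$$
which is $T\exp(-O(\sqrt{\log T}))$ for large $T$. □
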